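\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\sgn}{sgn}

\title{A Self-Calibrating Multilevel Particle Filter for Big Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighting $N$ particles by an observation with $p$ coordinates ordinarily takes $Np$ evaluations of single-coordinate likelihoods. We give a two level scheme with signed weights that builds its own cheap likelihood, without derivatives, smoothness or a supplied surrogate. The coordinates are assumed to be conditionally independent and individually weak: for a known $H\in[1,p/4]$, either their likelihood ratios against a simulable reference lie within $\sqrt{H/p}$ of one, or they are unit variance Gaussians with means bounded by $\sqrt{H/p}$. The weights are unbiased for every data set. On average over data from the model, they at most double a standard error bound for importance sampling. The expected number of evaluations is $O(H^2(H+D)(N+p))$, where $D$ is a spectral dimension that the algorithm need not know. For $H=1$, root mean square error $\varepsilon$ and $p\geq\varepsilon^{-2}$, we prove that this is minimax optimal among all adaptive randomised algorithms when the spectrum decays polynomially or stretched exponentially. For example, eigenvalues of order $i^{-s}$, $s>1$, give complexity $\Theta(p\varepsilon^{-2/s})$. Without a restriction on the spectrum, the classical order $p\varepsilon^{-2}$ cannot be improved. For strongly mixing signals with a tractable transition density, we obtain a filter with a time uniform error bound and the same number of likelihood evaluations per step.
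\end{abstract}

\section{Introduction}

A particle filter \cite{gordon} compares each of its $N$ particles with each of the $p$ coordinates of the current observation. If the coordinates come from a large sensor array, or from many experiments that each require a differential equation to be solved, these $Np$ comparisons dominate the computation.

The multilevel bootstrap particle filter (MLBPF) of Heine and Burrows \cite{hb} addresses this cost. It weights most particles by a cheap approximate likelihood, and removes the bias with a few signed corrections. Big data is one of its two motivating applications. However, the user has to supply the approximation, and in both experiments of \cite{hb} it needed an application-specific regression adjustment before it was useful. The authors conclude that a generic algorithm may be hard to build, and point out that they have no complexity theorem.

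This raises two questions. Can the cheap likelihood be constructed automatically, from evaluations of the exact one? And how few evaluations does a filter update need, whatever the method?

We answer them for observations made up of many weak, conditionally independent coordinates. Regard the $Np$ likelihood factors as a matrix, with a row for each particle and a column for each coordinate. We read a few entries of each column and impute the others \emph{linearly}. Likelihood ratios have mean one under their reference law, so the imputation errors are centred, and along a row they accumulate in mean square rather than in absolute value. A rough approximation of the matrix therefore gives a good approximation of its row products. A signed correction then makes these unbiased.

The product $Np$ is replaced by the sum $N+p$, multiplied by a spectral dimension of the model and a polynomial in an information bound (Theorem \ref{thm:main}). The algorithm uses no geometry of the state space and no knowledge of the spectrum. When the information is bounded and $p$ is at least of order $N$, it is optimal simultaneously over the usual scales of spectral decay (Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}).

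\subsection{Formal problem statement}

Until Section \ref{sec:filter} we consider a single update. All spaces are standard Borel. The state $X$ has a law $\pi$ on $\X$ from which we can sample. Given $X=x$, the coordinates of $Y=(Y_1,\ldots,Y_p)$ are independent with densities $f_j(\,\cdot\mid x)$. We fix reference densities $f_j^0$ from which we can also sample, such as those of a nominal state. The likelihood and the posterior are
\[
g(x)=\prod_{j=1}^p\frac{f_j(Y_j\mid x)}{f_j^0(Y_j)},\qquad \widehat\pi(\varphi)=\frac{\pi(g\varphi)}{\pi(g)}.
\]

\begin{assumption}\label{ass}
For a known $H\in[1,p/4]$ and $\beta=\sqrt{H/p}$, one of the following holds for all $j$, $x$ and $y$:
\begin{itemize}
\item[(B)] $f_j(y\mid x)=(1+a_j(y,x))f_j^0(y)$, where $|a_j(y,x)|\leq\beta$.
\item[(G)] $f_j(\,\cdot\mid x)=\mathcal N(a_j(x),1)$ and $f_j^0=\mathcal N(0,1)$, where $|a_j(x)|\leq\beta$. In this case we write $a_j(y,x)=a_j(x)$.
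\end{itemize}
\end{assumption}

Thus $H$ bounds, up to a constant, the information in the whole observation. Correlated Gaussian noise falls under (G) if the bound holds after centring and whitening. An \emph{evaluation} is the computation of $a_j(y,x)$ for one triple $(j,y,x)$. Algorithms have no other access to the functions $a_j$, and \emph{cost} means the expected number of evaluations.

The cost will depend on the kernel
\[
\Gamma(x,x')=\sum_{j=1}^p\int a_j(y,x)a_j(y,x')f_j^0(y)\,\mathrm dy.
\]
Let $\lambda_1\geq\lambda_2\geq\cdots\geq0$ be the eigenvalues of its integral operator on $L^2(\pi)$. Their sum is at most $H$. We define the \emph{spectral dimension} at resolution $t$ by
\begin{equation}\label{eq:D}
D(t)=\inf_{z\geq2}\frac1{\log z}\sum_{i\geq1}\log(1+zt\lambda_i).
\end{equation}
It never exceeds the rank of $\Gamma$. For every fixed summable spectrum, $D(t)=o(t)$ by dominated convergence.

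Unless stated otherwise, $Y$ follows its marginal law under the model, independently of the randomness used by the algorithm. The error of a random signed measure $\mu$ is
\[
\Err(\mu)=\E\Big[\sup_{\|\varphi\|_\infty\leq1}\E\big[1\wedge|\mu(\varphi)-\widehat\pi(\varphi)|^2\,\big|\,Y\big]\Big].
\]
The truncation allows for signed weights whose sum is close to zero. Our benchmark is importance sampling with exact weights. For it, the usual calculation, recalled in Section \ref{sec:proofs}, gives $\Err\leq20\chi/N$, where
\[
\chi=\sup_{x\in\X}\E\big[g(x)^2/\pi(g)^2\big].
\]
Convexity of the reciprocal gives
\[
\chi\leq\sup_{x,x'}\prod_{j}\int \frac{f_j(y\mid x)^2}{f_j(y\mid x')}\,\mathrm dy\leq e^{8H},
\]
although $\chi$ may be far smaller. Throughout, $C$ denotes a universal constant whose value may change, and $|\cdot|$ is the Euclidean norm.

\subsection{Literature review and the organisation of the paper}

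Multilevel Monte Carlo \cite{heinrich,giles} and its particle versions \cite{beskos,jasra,hb,martinek} start from a given hierarchy of approximations. Our last step is the signed correction of \cite{hb}, in the randomised form used in \cite{prescott}.

For smooth finite dimensional models, subsampling with Taylor control variates can already separate the size of the data from the number of samples \cite{bardenet,quiroz,cornish,gunawan}. This needs derivatives and control of the remainders. Obstacles to subsampling within Markov chain Monte Carlo are studied in \cite{johndrow}. Bayesian coresets \cite{cb,campbell}, data projections \cite{albarakati} and sketches \cite{berberidis} also exploit low dimensional structure, but they replace the posterior by an approximation. A related spectrum governs the number of \emph{particles} needed in linear Gaussian problems \cite{agapiou}. To our knowledge, matching bounds on the number of \emph{evaluations}, for likelihoods with no regularity in the state, are new.

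Several of our tools come from numerical linear algebra. Recovering a vector from a few entries and a learned basis is the idea of empirical interpolation \cite{barrault}. The closest predecessor of our learning stage is the matrix completion algorithm of Krishnamurthy and Singh \cite{ks}, which tests each column on a few entries and reads it in full if it seems new. Their analysis assumes an incoherent column space, which we do not. We count the columns read by comparison with volume sampling, following Deshpande and Vempala \cite{dv}; see \cite{cmp} for related log-determinant bounds. Lemma \ref{lem:ls} is a variant of known sampling theorems \cite{chenprice,chkifa} based on the barrier method \cite{bss,leesun}.

Section \ref{sec:alg} defines the algorithm. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Section \ref{sec:filter} treats filtering over an infinite horizon, and Section \ref{sec:conclusions} discusses the limits of the results.

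\section{Self-Calibrating Multilevel Weights}\label{sec:alg}

Let $\xi^1,\ldots,\xi^N$ be iid from $\pi$, and let $a_j(y)\in\R^N$ be the column with entries $a_j^i(y)=a_j(y,\xi^i)$. The log-likelihood of a particle is a sum of $p$ terms of size about $\beta$, which largely cancel. An estimate from $m$ randomly chosen terms can therefore have variance of order $Hp/m$, so plain subsampling does not help. We instead reconstruct each column from a few entries, using the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:ls}
For every subspace $V\subset\R^N$ of dimension $k$, one can draw a random linear map $R:\R^N\to V$ that reads at most $54k$ entries of its argument, is the identity on $V$, and satisfies, for all $a\in\R^N$,
\[
\E|a-Ra|^2\leq19\dist(a,V)^2\qquad\text{and}\qquad |Ra|^2\leq54N\|a\|_\infty^2.
\]
\end{lemma}

If $R_j$ is the map used for column $j$, write
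\[
\widehat a_j(y)=R_ja_j(y),\qquad e_j(y)=a_j(y)-\widehat a_j(y).
\]
The level 0 likelihood of particle $i$ is
\begin{equation}\label{eq:ghat}
\widehat g^{\,i}=\exp\sum_{j=1}^p\Big(Z_j\,\widehat a_j^{\,i}(Y_j)-\tfrac12\widehat a_j^{\,i}(Y_j)^2\Big),
\end{equation}
where $Z_j=1$ in case (B) and $Z_j=Y_j$ in case (G).

Two difficulties remain. First, the subspace must be learned, and a direction that matters for only a few particles cannot simply be ignored. Second, the error of $\widehat g^{\,i}$ can be exponential in the error of row $i$, so a bound on the average row error is not enough. We deal with these by random checks, first of the columns and then of the rows. Both checks use simulated data, which keeps their outcomes independent of $Y$.

\subsection{Algorithm}

Let $C_0\geq1$ be a universal constant, fixed in the proof of Theorem \ref{thm:main}, and put
\[
M=\min(N,p),\qquad\eta=HN/M,\qquad\Lambda=C_0H.
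\]
Let $\sigma^i(V)$ be $1/N$ plus the $i$th diagonal entry of the orthogonal projector onto $V$. These numbers increase with $V$, are at most 2, and sum to $\dim V+1$. Since $N\beta^2\leq\eta$, Lemma \ref{lem:ls} and the Cauchy--Schwarz inequality show that, whenever the range of $R_j$ lies in $V$,
\begin{equation}\label{eq:envelope}
e_j^i(y)^2\leq55\eta\,\sigma^i(V)\qquad\text{and}\qquad|e_j(y)|^2\leq70\eta\qquad\text{for all }y.
\end{equation}

\begin{algorithm}[ht]
\caption{Self-calibrating multilevel weights}\label{alg}
\begin{algorithmic}
\State \texttt{\% Stage 1: learning}
\State $V=\{0\}$, $R=0$
\For{$j=1,\ldots,p$}
\State set $R_j=R$ and draw $Y_j'\sim f_j^0$
\State each $i$ independently raises an alarm with probability $e_j^i(Y_j')^2/(110\eta)$
\If{there is an alarm}
\State evaluate all of $a_j(Y_j')$ and replace $V$ by its span with this column
\State draw a new $R$ for $V$ from Lemma \ref{lem:ls}
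\EndIf
\EndFor
\State $J=\dim V$
\State \texttt{\% Stage 2: screening}
\State $\calI=\calI_0=\{i:55\eta\Lambda\sigma^i(V)>1\}$
\For{$j=1,\ldots,p$}
\State draw $Y_j''\sim f_j^0$
\State add each $i$ to $\calI$ independently with probability $1-\exp(-\Lambda e_j^i(Y_j'')^2)$
\EndFor
\State \texttt{\% Stage 3: weighting}
\State $\rho=\min\{1,\,C_0H^2(J+H)/M\}$
\State for $i\in\calI$, set $W^i=g(\xi^i)$
\State for $i\notin\calI$, draw $B^i\sim\mathrm{Bernoulli}(\rho)$ and set $W^i=\widehat g^{\,i}+\rho^{-1}B^i\big(g(\xi^i)-\widehat g^{\,i}\big)$
\end{algorithmic}
\end{algorithm}

The probabilities in Stages 1 and 2 of Algorithm \ref{alg} depend on entries that have not been evaluated, so we toss these coins by thinning. If a probability $q$ has a known bound $\bar q\leq1$, we evaluate the entry with probability $\bar q$, and then declare success with probability $q/\bar q$. In Stage 1 we use $\bar q=\sigma^i(V)/2$, which is valid by \eqref{eq:envelope}. In Stage 2 we use $\bar q=1\wedge\Lambda(\beta+|\widehat a_j^{\,i}(Y_j'')|)^2$. In Stage 3, $g(\xi^i)$ is computed only if $i\in\calI$ or $B^i=1$.

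The resulting approximation is
\[
\widehat\pi^N=\frac{\sum_{i=1}^NW^i\delta_{\xi^i}}{\sum_{i=1}^NW^i}.
\]
Here and below, a ratio with zero denominator is replaced by an arbitrary probability measure.

\begin{remark}
The algorithm uses $H$, but neither $\chi$ nor the spectrum. The entries to be evaluated do not depend on $Y$, so all evaluations at the real data can be made in parallel. In case (G) the simulated data play no role.
\end{remark}

\section{Complexity Theorem}\label{sec:upper}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, Algorithm \ref{alg} has the following properties for all $N\geq1$.
\begin{itemize}
\item[(i)] Given the particles and any value of $Y$, the errors $W^i-g(\xi^i)$ are centred and uncorrelated.
\item[(ii)] If $Y$ follows the model, then
\[
\E\sum_{i=1}^N\frac{(W^i-g(\xi^i))^2}{\pi(g)^2}\leq N\chi\qquad\text{and}\qquad\Err(\widehat\pi^N)\leq\frac{40\chi}{N}.
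\]
\item[(iii)] For every value of $Y$, the expected number of evaluations is at most
\[
CH^2\big(H+D(\min(N,p))\big)(N+p).
\]
\end{itemize}
\end{theorem}

For fixed $H$ and any fixed summable bound on the spectrum, the cost is therefore $o(Np)$ as $N,p\to\infty$.

\begin{remark}
If $a_j(x)$ in case (G) is affine in a bounded state $x\in\R^d$, then $D\leq d+1$. For a rough example, take $a_j(x)=p^{-1/2}h_j(\psi(x))$. Here $\psi:\X\to[0,1]^d$ is any measurable map, unknown to the algorithm, and the $h_j$ are uniformly bounded and uniformly $\alpha$-H\"older. Approximating $\psi$ by a grid of at most $k$ points gives $\sum_{i>k}\lambda_i=O(k^{-2\alpha/d})$. Hence $\lambda_i=O(i^{-1-2\alpha/d})$ and $D(t)=O(t^{d/(d+2\alpha)})$.
\end{remark}

The proof rests on two lemmata, both concerning the row errors
\[
v_j^i=\int e_j^i(y)^2f_j^0(y)\,\mathrm dy,\qquad v^i=\sum_{j=1}^pv_j^i,\qquad S=\sum_{i=1}^Nv^i.
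\]
These are determined by the particles and Stage 1. The first lemma says that few columns are read in full, and that their number, which we observe, controls $S$, which we do not.

\begin{lemma}\label{lem:learn}
We have $\E J\leq2+D(M)$, $\E S\leq220\eta\,\E J$ and $\E[S/(J+1)]\leq880\eta$.
\end{lemma}

The second converts the error of a row into the error of a likelihood.

\begin{lemma}\label{lem:row}
Fix $x\in\X$ and measurable functions $e_1,\ldots,e_p$ with $|e_j|\leq1$. Suppose that $e_j$ is centred under $f_j^0$ in case \textup{(B)}, and constant in case \textup{(G)}. Define $\widehat g$ as in \eqref{eq:ghat}, with $\widehat a_j=a_j(\,\cdot\,,x)-e_j$. Put $v_j=\int e_j^2f_j^0$ and $s=H\sum_jv_j+H^3/p$. Then, for a universal $C_1\geq1$,
\[
\E\frac{(\widehat g-g(x))^2}{\pi(g)^2}\leq C_1\chi\,s\,e^{C_1s}.
\]
\end{lemma}

Stage 2 is designed so that the probability of a row escaping exact evaluation cancels the exponential factor in this bound.

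\subsection{Proofs for the Complexity Theorem}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:learn}]
Let $q_j$ be the probability of an alarm at step $j$, given the particles, the earlier steps and $Y_j'$. By \eqref{eq:envelope}, the individual alarm probabilities sum to at most one. Therefore
\begin{equation}\label{eq:alarm}
\frac{|e_j(Y_j')|^2}{220\eta}\leq q_j\leq\frac{|e_j(Y_j')|^2}{110\eta}.
\end{equation}
A column in $V$ raises no alarm, so $J$ is the number of steps with an alarm.

Condition on the particles and on all of $Y'$, and write $c_j=a_j(Y_j')$. Suppose that an alarm has just produced the space $V$, and that the new map $R$ has not yet been drawn. By \eqref{eq:alarm} and Lemma \ref{lem:ls}, the probability that the next alarm occurs at a given later step $j$ is at most
\[
\frac{\E|c_j-Rc_j|^2}{110\eta}\leq\frac{\dist(c_j,V)^2}{\eta}.
\]
The same holds initially with $V=\{0\}$. A product of successive squared distances is a Gram determinant. Hence the probability that the first $m$ alarms occur at $j_1<\cdots<j_m$ is at most $\eta^{-m}\det(c_{j_r}^Tc_{j_{r'}})_{r,r'\leq m}$. By the Cauchy--Binet formula, the sum of these bounds is the coefficient of $z^m$ in
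\[
F(z)=\det\Big(I+\frac z\eta\sum_jc_jc_j^T\Big).
\]
All coefficients of $F$ are non-negative, so $\P(J\geq m\mid\xi,Y')\leq z^{-m}F(z)$. For $z\geq2$, summing the minimum of this bound and 1 over $m\geq1$ gives
\[
\E[J\mid\xi,Y']\leq2+\frac{\log F(z)}{\log z}.
\]

Write $\Gamma(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi(x)=(a_j(\,\cdot\,,x))_j\in\bigoplus_jL^2(f_j^0)$. The operator $\int\Phi\otimes\Phi\,\mathrm d\pi$ has the same non-zero eigenvalues as the integral operator of $\Gamma$. Given the particles, the mean of $\sum_jc_jc_j^T$ is the Gram matrix of the $\Phi(\xi^i)$. Using concavity of the log-determinant, first in $Y'$ and then in the particles, we obtain
\[
\E\log F(z)\leq\E\log\det\Big(I+\frac z\eta\sum_i\Phi(\xi^i)\otimes\Phi(\xi^i)\Big)\leq\sum_i\log\Big(1+\frac{zN}{\eta}\lambda_i\Big).
\]
Since $N/\eta\leq M$, the first claim follows.

Now let $\bar q_j$ be the probability of an alarm at step $j$ given only the particles and the earlier steps, and put $T=\sum_j\bar q_j$. The map $R_j$ is chosen before $Y_j'$ is drawn, so \eqref{eq:alarm} gives $S\leq220\eta T$. As $\E T=\E J$, this proves the second claim.

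Finally, $1-(1-e^{-1})\bar q_j\leq e^{-\bar q_j/2}$, so successive conditioning gives $\E e^{T/2-J}\leq1$. Since $T\leq2J+2e^{T/2-J}$, we have $\E[T/(J+1)]\leq4$. This proves the third claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:row}]
Let $\P_x$ be the law of $Y$ given $X=x$. Put $w=g(x)/\pi(g)$, and let $\P^w$ be the probability measure proportional to $w\,\mathrm d\P_x$. Since $w$ is the density of $\P_x$ with respect to the marginal law of $Y$, we have $\E_xw=\E w^2\leq\chi$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\E^w(\widehat g/g(x)-1)^2\leq C_1se^{C_1s}.
\end{equation}

Write $\widehat g/g(x)=\prod_j(1+u_j)$, where $1+u_j$ is the ratio of the $j$th factors and depends only on $Y_j$. Under $\P^w$, the conditional density of $Y_j$ given $Y_{1:j-1}$ is $t_jf_j(\,\cdot\mid x)$, where
\[
t_j=\frac{\E_x[w\mid Y_{1:j}]}{\E_x[w\mid Y_{1:j-1}]}.
\]
With $\bar v_j=v_j+\beta^4$, we claim that
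\begin{equation}\label{eq:moments}
\big|\E^w[u_j\mid Y_{1:j-1}]\big|\leq C\big(\bar v_j+\beta\sqrt{\bar v_j}\big),\qquad\E^w[u_j^2\mid Y_{1:j-1}]\leq C\bar v_j.
\end{equation}
In verifying this, we take norms over $Y_j\sim f_j(\,\cdot\mid x)$ with $Y_{1:j-1}$ fixed.

\emph{Case (B).} Changing one coordinate of $Y$ changes $w$ by a factor of at most $(1+\beta)^2/(1-\beta)^2$. As $\beta\leq1/2$, it follows that $t_j\leq9$ and $|t_j-1|\leq C\beta$. For $|a|\leq3/2$ we have $|e^{a-a^2/2}-1-a|\leq C|a|^3$. Consequently
\[
u_j=-\frac{e_j(Y_j)}{1+a_j(Y_j,x)}+r_j,\qquad|r_j|\leq C\big(\beta^3+e_j(Y_j)^2\big).
\]
The first term has mean $-\int e_jf_j^0=0$ under $\P_x$. Thus $|\E_xu_j|\leq C(\beta^3+v_j)$ and $\|u_j\|_2^2\leq C\bar v_j$. The conditional mean in \eqref{eq:moments} is at most $|\E_xu_j|+\|u_j\|_2\|t_j-1\|_2$ in modulus, and the conditional second moment is at most $9\|u_j\|_2^2$. Since $\beta^3\leq\beta\sqrt{\bar v_j}$, the claim follows.

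\emph{Case (G).} Under $\P_x$ the variable $\zeta=Y_j-a_j(x)$ is standard normal, and $u_j=\exp(-e_j\zeta-e_j^2/2)-1$. Thus $\E_xu_j=0$ and $\|u_j\|_4\leq C|e_j|$. The derivative of $\log w$ in its $j$th coordinate is $a_j(x)-\widehat\pi(a_j)$, which is at most $2\beta$ in modulus. Hence $\log t_j$ is $2\beta$-Lipschitz in $\zeta$. As $t_j$ has mean one, this gives $|\log t_j|\leq C\beta(1+|\zeta|)$, and so $\|t_j-1\|_2\leq C\beta$. The two quantities in \eqref{eq:moments} are at most $\|u_j\|_2\|t_j-1\|_2$ and $\|u_j\|_4^2\|t_j\|_2$, which proves the claim.

Now $\sum_j\bar v_j=s/H\leq s$, and $\sum_j\beta\sqrt{\bar v_j}\leq\sqrt s$ by the Cauchy--Schwarz inequality. Put $L_j=\prod_{l\leq j}(1+u_l)$. Iterating \eqref{eq:moments} gives $\E^wL_j^2\leq\exp(C(s+\sqrt s))$ for every $j$. Split $L_p-1=\sum_jL_{j-1}u_j$ into its martingale and predictable parts. Orthogonality for the first and Minkowski's inequality for the second give
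\[
\E^w(L_p-1)^2\leq C(s+\sqrt s)^2\exp\big(C(s+\sqrt s)\big),
\]
which implies \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Given $Y$, the particles and the first two stages, the $W^i$ are independent with means $g(\xi^i)$.

(ii) Set $C_0=881\,C_1e^{C_1}$, and condition on the particles and Stage 1. For $i\notin\calI_0$, \eqref{eq:envelope} gives $\Lambda e_j^i(y)^2\leq1$ for all $j$ and $y$. Since $e^{-t}\leq1-t/2$ on $[0,1]$ and the $Y_j''$ are independent,
\begin{equation}\label{eq:screen}
\P(i\notin\calI)\leq e^{-\Lambda v^i/2}\qquad\text{and}\qquad\P(i\in\calI)\leq\Lambda v^i,\qquad i\notin\calI_0.
\end{equation}

If $\rho=1$, all weights are exact. Suppose that $\rho<1$, which implies $H^3\leq p$. In case (B), each entry of $a_j$ is centred under $f_j^0$, and hence so is each entry of $e_j$, by linearity of $R_j$. In case (G), $e_j$ is constant. Lemma \ref{lem:row} thus applies to every $i\notin\calI_0$, with $s^i=Hv^i+H^3/p$. The set $\calI$ is independent of $Y$, and $\Lambda/2\geq C_1H$. Therefore
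\[
\E\frac{(W^i-g(\xi^i))^2}{\pi(g)^2}\leq\frac{e^{-\Lambda v^i/2}}{\rho}\,C_1\chi s^ie^{C_1s^i}\leq\frac{C_1e^{C_1}\chi\,s^i}{\rho}.
\]
We have $\sum_is^i\leq H\eta(S/\eta+H)$ and $\rho=C_0H\eta(J+H)/N$. Summing over $i$, removing the conditioning and applying Lemma \ref{lem:learn}, we obtain
\[
\E\sum_i\frac{(W^i-g(\xi^i))^2}{\pi(g)^2}\leq\frac{N\chi}{881}\,\E\frac{S/\eta+H}{J+H}\leq N\chi.
\]

Next, put $\gamma(\varphi)=N^{-1}\sum_iW^i\varphi(\xi^i)/\pi(g)$. By (i) and the independence of the particles,
\begin{equation}\label{eq:gamma}
\E\big[(\gamma(\varphi)-\widehat\pi(\varphi))^2\,\big|\,Y\big]\leq\|\varphi\|_\infty^2\,\Xi(Y),
\end{equation}
where
\[
\Xi(Y)=\frac{\pi(g^2)}{N\pi(g)^2}+\frac{\sum_i\E[(W^i-g(\xi^i))^2\mid Y]}{N^2\pi(g)^2}.
\]
Each of the two terms has mean at most $\chi/N$, and the second is absent for exact weights. Let $\|\varphi\|_\infty\leq1$ and $\overline\varphi=\varphi-\widehat\pi(\varphi)$. Considering the cases $\gamma(1)\geq1/2$ and $\gamma(1)<1/2$ separately gives
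\begin{equation}\label{eq:ratio}
1\wedge|\widehat\pi^N(\varphi)-\widehat\pi(\varphi)|^2\leq4\gamma(\overline\varphi)^2+4(\gamma(1)-1)^2.
\end{equation}
By \eqref{eq:gamma}, the conditional mean of the right hand side is at most $20\,\Xi(Y)$. This proves (ii).

(iii) Applying the maps $R_j$ takes at most $54pJ$ evaluations in each stage. In Stage 1, the coins take at most $p\,\E(J+1)/2$ evaluations on average, and the full columns take $NJ$. In Stage 2, the inequality $(\beta+|\widehat a_j^{\,i}|)^2\leq8\beta^2+2(e_j^i)^2$ shows that the coins take at most $\Lambda(8NH+2\E S)$ on average.

In Stage 3, each exact likelihood takes $p$ evaluations. We have $|\calI_0|\leq55\eta\Lambda(J+1)$. By \eqref{eq:screen} and Lemma \ref{lem:learn}, the expected number of exact likelihoods is at most
\[
\E\big[55\eta\Lambda(J+1)+\Lambda S+\rho N\big]\leq CH\eta\,(\E J+H).
\]
Since $p\eta=H\max(N,p)$ and $\E J\leq2+D(M)$, adding these contributions proves (iii).
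\end{proof}

\section{Lower Bound}\label{sec:lower}

Let $\lambda^*=(\lambda_i^*)_{i\geq1}$ be non-negative and non-increasing, with sum at most 1. Let $\mathcal M(p,\lambda^*)$ be the class of models that satisfy Assumption \ref{ass} with $H=1$ and have $\lambda_i\leq\lambda_i^*$ for all $i$.

We allow any randomised algorithm that is given $Y$, $\pi$, the $f_j^0$ and $\lambda^*$, makes evaluations adaptively, and returns a signed measure $\mu$. It may be biased and need not use particles. Let $\Cost(\varepsilon,p,\lambda^*)$ be the infimum of the worst case cost on $\mathcal M(p,\lambda^*)$, over algorithms with $\Err(\mu)\leq\varepsilon^2$ throughout this class.

\begin{theorem}\label{thm:lower}
There is a universal $C_2\geq1$ such that, whenever $p\geq\max(4,\varepsilon^{-2})$, $k\geq2$ and $\lambda_k^*\geq C_2\varepsilon^2$,
\[
\Cost(\varepsilon,p,\lambda^*)\geq\frac{pk}{120}.
\]
\end{theorem}

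In the worst case, each eigenvalue above the squared tolerance thus costs a fixed fraction of a pass through the data. The proof uses a single test function, which may be disclosed to the algorithm. Combining the two theorems identifies the complexity.

\begin{corollary}\label{cor:minimax}
Fix $s>1$ and $\alpha>0$, and in each of the first two cases below fix $c>0$ such that $\sum_i\lambda_i^*\leq1$. For all sufficiently small $\varepsilon$ and all $p\geq\varepsilon^{-2}$,
\[
\Cost(\varepsilon,p,\lambda^*)\asymp
\begin{cases}
p\,\varepsilon^{-2/s}&\text{if }\lambda_i^*=c\,i^{-s},\\
p\,(\log(1/\varepsilon))^{1/\alpha}&\text{if }\lambda_i^*=c\exp(-i^\alpha),\\
p\,k&\text{if }\lambda_i^*=k^{-1}\mathbb I[i\leq k],\quad2\leq k\leq(C_2\varepsilon^2)^{-1}.
\end{cases}
\]
The implied constants depend only on $c$, $s$ and $\alpha$. Algorithm \ref{alg} with $N=\lceil40e^8\varepsilon^{-2}\rceil$ attains all these orders.
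\end{corollary}

Taking $k=\lfloor(C_2\varepsilon^2)^{-1}\rfloor$ in the last case shows that, without a restriction on the spectrum, the order $p\varepsilon^{-2}$ of exact weighting is optimal.

\subsection{Proofs for the Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to prove the bound $pk/80$ for even $k$. Note that $k\leq1/\lambda_k^*\leq p$. Let $\zeta$ be a $k\times p$ matrix of independent uniform signs. For a universal $C_3\geq25$, its operator norm exceeds $C_3\sqrt p$ with probability at most $e^{-p}$ \cite[Theorem 4.4.5]{vershynin}. Put
\[
\theta=C_3^{-1}\sqrt{k\lambda_k^*}\leq1/25.
\]
Let $\pi$ be uniform on $\{1,\ldots,k\}$, let $f_j^0$ be uniform on $\{-1,1\}$, and in case (B) take
\[
a_j(y,x)=\theta\zeta_{xj}y/\sqrt p.
\]
The integral operator has the eigenvalues of $\theta^2\zeta\zeta^T/(pk)$. The model therefore belongs to $\mathcal M(p,\lambda^*)$, except with probability at most $e^{-p}\leq\min(\varepsilon,1/50)$. Each evaluation reveals one entry of $\zeta$.

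Let $\P$ be the joint law of $\zeta$, $Y$ and the algorithm's randomness. Let $\Q$ be the law under which $Y$ is instead uniform and independent of the rest. Then $\mathrm d\P/\mathrm d\Q=\pi(g)$, and
\begin{equation}\label{eq:close}
\E_\Q|g(x)-1|\leq(e^{\theta^2}-1)^{1/2}\leq1/16.
\end{equation}
In particular, the two probabilities of any event differ by at most $1/16$.

Suppose that an algorithm has error at most $\varepsilon^2$ and cost at most $pk/80$ on the class. Stop it if it requests more than $pk/8$ evaluations, and let $A$ be the event that it finishes without being stopped. By Markov's inequality, $\P(A^c)\leq1/10+1/50$, and so $\Q(A)\geq1/2$.

Let $\varphi$ equal $1$ on half of the states and $-1$ on the others. On $A$, let $t$ be the point of $[-1,1]$ nearest to $\mu(\varphi)$. Then $|t-\widehat\pi(\varphi)|\leq2(1\wedge|\mu(\varphi)-\widehat\pi(\varphi)|)$. Allowing for the models outside the class, we get
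\begin{equation}\label{eq:risk}
4\varepsilon\geq\E_\P\big[\mathbb I_A|t-\widehat\pi(\varphi)|\big]=\frac1k\,\E_\Q\Big[\mathbb I_A\Big|\sum_x(\varphi(x)-t)g(x)\Big|\Big].
\end{equation}

Let $\mathcal G$ be generated by $Y$, the algorithm's randomness and the revealed entries. Under $\Q$, the remaining entries are independent uniform signs given $\mathcal G$. Factorise $g(x)=G_xU_x$ into its revealed and unrevealed parts. Then $G_x=\E_\Q[g(x)\mid\mathcal G]$, and the $U_x$ are conditionally independent with mean one.

If row $x$ has $m\geq p/2$ unrevealed entries, then
\[
U_x=(1-\theta^2/p)^{m/2}e^{\tau T},\qquad\tau=\operatorname{artanh}(\theta/\sqrt p),
\]
where $T$ is a sum of $m$ independent uniform signs. Khintchine's inequality gives $\E|T|\geq\sqrt{m/3}$. Hence, conditionally on $\mathcal G$,
\[
\E_\Q|U_x-1|\geq\E_\Q[U_x\sgn T]=(1-\theta^2/p)^{m/2}\,\E\sinh(\tau|T|)\geq\theta/3.
\]

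On $A$, at most $k/4$ rows have more than $p/2$ revealed entries. Also, $|\varphi(x)-t|\geq1$ for at least $k/2$ states. There is thus a $\mathcal G$-measurable set $\mathcal T$ of at least $k/4$ states for which $|\varphi(x)-t|\geq1$ and at least $p/2$ entries are unrevealed.

For independent variables $T_1,\ldots,T_k$ with independent copies $T_x'$, symmetrisation, Khintchine's inequality and the Cauchy--Schwarz inequality give
\[
\E\Big|\sum_xT_x\Big|\geq\frac12\,\E\Big|\sum_x(T_x-T_x')\Big|\geq\frac1{2\sqrt{3k}}\sum_x\E|T_x-\E T_x|.
\]
Apply this conditionally on $\mathcal G$ to $T_x=(\varphi(x)-t)G_xU_x$. By \eqref{eq:close},
\[
\E_\Q\Big[\mathbb I_A\sum_{x\in\mathcal T}G_x\Big]\geq\frac k8-\sum_x\E_\Q|G_x-1|\geq\frac k{16}.
\]
The right hand side of \eqref{eq:risk} is therefore at least $\theta/(170\sqrt k)=\sqrt{\lambda_k^*}/(170\,C_3)$. This is a contradiction if $C_2>(680\,C_3)^2$.
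\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The lower bounds follow by counting the indices with $\lambda_i^*\geq C_2\varepsilon^2$. For the upper bounds, note that $\chi\leq e^8$ and $N\leq Cp$. Theorem \ref{thm:main} then gives error at most $\varepsilon^2$ at cost at most $Cp(1+D(N))$.

In the first case take $z=2$ in \eqref{eq:D}. The sum is at most $\int_0^\infty\log(1+2cNt^{-s})\,\mathrm dt=O(N^{1/s})$. In the second case take $z=N$. Each index $i\leq(4\log N)^{1/\alpha}$ contributes $O(1)$ to $D(N)$, and the remaining indices together contribute $O(\sum_i\exp(-i^\alpha/2))=O(1)$. In the third case, letting $z\to\infty$ gives $D(N)\leq k$.
\end{proof}

\section{Long Term Stability}\label{sec:filter}

We now consider a hidden Markov model $(X_n,Y_n)_{n\geq0}$ with filter $(\widehat\pi_n)_{n\geq0}$. Here $Y_n$ is a whole observation with $p$ coordinates, and $g_n$ is its likelihood.

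\begin{assumption}\label{ass:mix}
There are a known $A>1$ and a probability measure $\nu$, from which we can sample, such that the initial density $q_0$ and the transition density $k$ with respect to $\nu$ take values in $[1/A,A]$ and can be computed.
\end{assumption}

Heine and Burrows observed that repeatedly resampling signed particles is unstable, and suggested working with the marginal predictive measure. We follow this suggestion, in the form of an independent particle filter \cite{lin} with a clipped predictor. At time $n$, draw $\xi_n^1,\ldots,\xi_n^N$ iid from $\nu$, compute weights $W_n^i$ by Algorithm \ref{alg}, and set
\begin{align*}
\widehat\pi_n^N&=\frac{\sum_iW_n^i\,q_n(\xi_n^i)\,\delta_{\xi_n^i}}{\sum_iW_n^i\,q_n(\xi_n^i)},\\
q_{n+1}(x)&=\max\big\{A^{-1},\min\{A,\widehat\pi_n^N(k(\,\cdot\,,x))\}\big\}.
\end{align*}
Each step also computes $N^2$ values of the transition density.

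\begin{theorem}\label{thm:filter}
Suppose that Assumption \ref{ass:mix} holds, that the observation model satisfies Assumption \ref{ass}, and that the data follow the model. Define $\chi$ and $D$ with $\pi=\nu$. The expected number of evaluations per step obeys the bound of Theorem \ref{thm:main}\textup{(iii)}, and
\[
\sup_{n\geq0}\E\Big[\sup_{\|\varphi\|_\infty\leq1}\E\big[1\wedge|\widehat\pi_n^N(\varphi)-\widehat\pi_n(\varphi)|^2\,\big|\,Y_{0:n}\big]\Big]\leq\frac{C_A\,\chi}{N},
\]
where $C_A$ depends only on $A$.
\end{theorem}

\subsection{Proof for Long Term Stability}

\begin{proof}[Proof of Theorem \ref{thm:filter}]
The cost bound is immediate. Let $\widehat\nu_n$ and $\mu_n$ be the probability measures proportional to $g_n\nu$ and $g_nq_n\nu$. Given the observations, $q_n$ is independent of the randomness used at time $n$. Argue as in \eqref{eq:ratio}, applying \eqref{eq:gamma} to the functions $q_n(\varphi-\mu_n(\varphi))/\widehat\nu_n(q_n)$ and $q_n/\widehat\nu_n(q_n)$. For $\|\varphi\|_\infty\leq1$, this gives
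\begin{equation}\label{eq:local}
\E\big[1\wedge|\widehat\pi_n^N(\varphi)-\mu_n(\varphi)|^2\,\big|\,Y_{0:n}\big]\leq20A^4\,\Xi(Y_n).
\end{equation}
The law of $X_n$ is at most $A\nu$, so $\E\,\Xi(Y_n)\leq2A\chi/N$.

Put $\Delta_n(x)=q_n(x)-\mu_{n-1}(k(\,\cdot\,,x))$. Both terms lie in $[1/A,A]$, and clipping to this interval cannot increase the error. Thus \eqref{eq:local}, applied to $k(\,\cdot\,,x)/A$, gives $\E\,\nu(\Delta_n^2)\leq40A^7\chi/N$.

Let $\Psi_{m,n}$ be the exact filter map from time $m$ to time $n$, and let $\|\cdot\|$ be the total variation norm. Bayes' formula and Jensen's inequality give
\[
\|\mu_n-\Psi_{n-1,n}(\mu_{n-1})\|^2\leq4A^2\,\frac{\nu(g_n\Delta_n^2)}{\nu(g_n)}.
\]
Given the earlier observations and algorithmic randomness, the density of $Y_n$ relative to the reference law is at most $A\nu(g_n)$. Moreover, $g_n(x)$ integrates to one under the reference law. Therefore
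\begin{equation}\label{eq:onestep}
\E\|\mu_n-\Psi_{n-1,n}(\mu_{n-1})\|^2\leq4A^3\,\E\,\nu(\Delta_n^2)\leq160A^{10}\chi/N.
\end{equation}

For all observations and all probability measures $\mu,\mu'$, we have the standard contraction estimate (cf.\ \cite[Chapter 4]{delmoral})
\[
\|\Psi_{m,n}(\mu)-\Psi_{m,n}(\mu')\|\leq2A^2(1-A^{-2})^{n-m}\|\mu-\mu'\|.
\]
Indeed, $\Psi_{m,n}$ first reweights by the likelihood of $Y_{m+1:n}$, whose values have ratios at most $A^2$. It then applies $n-m$ conditioned transition kernels, each of which dominates $A^{-2}$ times a probability measure.

Since $\mu_0=\widehat\pi_0$, we can write
\[
\mu_n-\widehat\pi_n=\sum_{m=1}^n\big[\Psi_{m,n}(\mu_m)-\Psi_{m,n}(\Psi_{m-1,m}(\mu_{m-1}))\big].
\]
Minkowski's inequality and \eqref{eq:onestep} now give $\E\|\mu_n-\widehat\pi_n\|^2\leq C_A\chi/N$. Combining this with \eqref{eq:local} completes the proof.
\end{proof}

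\section{Conclusions}\label{sec:conclusions}

For many weak, conditionally independent observations, the cheap level of a multilevel particle method can be learned from evaluations alone, and the proportion of exact corrections can be chosen automatically. For $H=1$ and $p\geq\varepsilon^{-2}$, the number of evaluations is optimal on the classes of Corollary \ref{cor:minimax}.

\subsection{Scope of the bounds}

We do not claim optimality when $N$ is much larger than $p$, or for irregular spectra, where $D(N)$ can greatly exceed the number of eigenvalues above $1/N$. The powers of $H$ have not been optimised, and Theorem \ref{thm:main} guarantees a saving only when $H^2(H+D)$ is small compared with $\min(N,p)$. Unbiasedness and the cost bound hold for arbitrary data, whereas the error bounds average over data from the model.

\subsection{Computation time}

Our theorems count evaluations and not the accompanying linear algebra. Because the exponent in \eqref{eq:ghat} is quadratic, all level 0 likelihoods can be formed in $O((N+p)(J+1)^2)$ arithmetic operations. Constructing the maps $R_j$, choosing the entries to check and computing the predictor of Section \ref{sec:filter} take further work. The method is therefore aimed at problems in which an evaluation is expensive. The constants are conservative, and we have not tested the algorithm numerically.

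\section*{Appendix: Least squares from few entries}

The construction below is a one-sided randomised version of the barrier method \cite{bss,leesun,chenprice,chkifa}. We include it to obtain both bounds of Lemma \ref{lem:ls} for the same map.

\begin{proof}[Proof of Lemma \ref{lem:ls}]
If $k=0$, take $R=0$. Otherwise, let $U$ be an $N\times k$ matrix whose columns form an orthonormal basis of $V$. Denote its rows by $u_i^T$, so that $\sum_iu_iu_i^T=I$.

We update a $k\times k$ matrix $B$ and a number $l$, starting from $B=0$ and $l=-k$. We maintain the property that $Q=(B-lI)^{-1}$ is positive definite with $\tr Q\leq1$. At each step, set
\[
\omega_i=\frac{u_i^TQu_i}{\tr Q}+\frac{|u_i|^2}k+\frac1N,
\]
draw $i$ with probability $\omega_i/3$, and put $v=u_i/\sqrt{\omega_i}$. Replace $B$ by $B+vv^T$ and $l$ by $l+\delta$, where
\[
\delta=\frac{v^TQ^2v}{4\tr Q^2}.
\]

We have $v^TQv\leq1$ and $|v|^2\leq k$. Hence $\delta\|Q\|_{\mathrm{op}}\leq1/4$ and $\delta\leq k/4$. The matrix $Q'=(B+vv^T-lI)^{-1}$ satisfies $0\prec Q'\preceq Q$, and the Sherman--Morrison formula gives
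\[
\tr Q'=\tr Q-\frac{v^TQ^2v}{1+v^TQv}\leq\tr Q-2\delta\tr Q^2.
\]
Increasing $l$ by $\delta$ replaces each eigenvalue $y$ of $Q'$ by $y/(1-\delta y)\in(0,y+2\delta y^2]$. Since $\tr Q'^2\leq\tr Q^2$, the property is preserved.

Stop after the first step $m$ at which $l\geq k$, so that $B\succeq kI$. At each step $vv^T$ has conditional mean $I/3$, and so $\delta$ has conditional mean $1/12$. The total increase of $l$ is at most $9k/4$. Optional stopping therefore gives $\E m\leq27k$.

Let $i_r$ be the index drawn at step $r$, and let $\omega^{(r)}$ be its value of $\omega_i$ at that step. Define
\[
Ra=UB^{-1}\sum_{r=1}^m\frac{u_{i_r}a_{i_r}}{\omega^{(r)}}.
\]
This is a weighted least squares fit, and it is the identity on $V$. Let $b$ be the component of $a$ orthogonal to $V$. The vectors $u_{i_r}b_{i_r}/\omega^{(r)}$ are martingale differences, because $\sum_iu_ib_i=0$. Their conditional second moments are
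\[
\sum_i\frac{|u_i|^2b_i^2}{3\omega_i}\leq\frac k3|b|^2.
\]
It follows that $\E|Rb|^2\leq k^{-2}\,\E m\cdot k|b|^2/3\leq9|b|^2$.

Finally, repeat the construction until $m\leq54k$. This event has probability at least $1/2$, so the accepted map satisfies
\[
\E|a-Ra|^2=|b|^2+\E|Rb|^2\leq19|b|^2.
\]
Its weighted design matrix has smallest singular value at least $\sqrt k$, and $\omega^{(r)}\geq1/N$. Therefore $|Ra|^2\leq k^{-1}\sum_ra_{i_r}^2/\omega^{(r)}\leq54N\|a\|_\infty^2$.
\end{proof}

\end{document}
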